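# Truncation Is the Only Safety Layer That Preserves Global Convergence of Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning under hard constraints relies on a safety layer, which turns a nominal policy into a safe one. Suttle et al. (2024) proposed truncating the policy to the safe actions, obtained convergence to stationary points, and argued that projection filters forfeit convergence. We determine which layers preserve convergence to the *global* optimum. First, regularized on-policy gradient ascent with truncated policies converges almost surely to the optimal regularized safe policy whenever its features can approximate a single function, the optimal action value. With Gaussian kernel features this holds for every finite-horizon nonlinear system, from a fixed start, with no reachability, smoothness, or convexity assumption. Second, truncation is unique. Every other minimally invasive smooth layer can produce an essentially arbitrary optimization landscape, even when the features represent every action value exactly. Such a layer can trap policy gradient at return $\varepsilon$ when return $1-\varepsilon$ is safely attainable.

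## 1 INTRODUCTION

A controller trained on a physical system must respect its constraints at every step of training. Tools such as control barrier functions (CBFs) supply a set $C(x)$ of safe inputs at each state (Ames et al., 2019), and the designer must decide how to confine the policy to that set. The usual choice is a filter, which samples a nominal action and projects it onto $C(x)$ or replaces it with a backup (Cheng et al., 2019). Suttle et al. (2024) instead condition the nominal distribution on $C(x)$. They show that policy gradient with these *truncated* policies approaches stationary points. They also report a navigation task on which sampling from the safe set succeeds and projection fails.

This leaves two questions. A stationary point can be a poor controller, so does the sampling approach find the best safe one? And is it really better than filtering? Stationarity cannot answer the second question. A filter can be absorbed into the dynamics, after which the usual stationarity theorems apply to it as well.

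In this work we answer both questions.

1. **Truncation gives global convergence.** We give a single-loop, model-free policy gradient method that executes only safe actions. Its last iterate converges almost surely to the optimal regularized safe policy if the features can approximate the optimal action value (Theorem 1). The theorem also gives a finite-time bound and tolerates approximation error. With a Gaussian kernel, the condition on the features holds for every system (Corollary 1).
2. **No other layer does.** Consider any smooth rule that maps nominal distributions to safe ones and barely changes those that are nearly safe. If the rule is not truncation, it traps policy gradient on a problem with exactly linear action values (Theorem 2). This covers projection, clipping, backup controllers, and even rejection sampling with a fixed cap on the number of attempts.

For projection we also show that changing the optimizer does not help. Training a linear Gaussian policy behind a projection is NP-hard on a quadratic problem that truncation solves with three parameters (Proposition 4).

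### 1.1 Related Work

Krasowski et al. (2023) compare masking, projection, and replacement empirically, and Huang and Ontañón (2020) show that masking yields valid policy gradients. Gros et al. (2020) observe that projecting an unconstrained optimizer is generally suboptimal, and they correct the gradient for the projection. Markgraf et al. (2025) study the aliasing caused by projection, and Chen et al. (2026) optimize controllers through CBF filters. A recent preprint (arXiv:2612.46989) shows that continuous policies need not be closed under improvement in the presence of a projection filter. On the positive side, Oh et al. (2025) prove that a sufficiently permissive filter loses no optimal value. These works examine particular layers. We know of no earlier characterization of all layers.

Global convergence of policy gradient is well understood for tabular policies with exploratory starts (Agarwal et al., 2021; Mei et al., 2020). With function approximation, the usual analyses require a good fit to the advantage of every policy encountered, together with coverage or Fisher non-degeneracy (Agarwal et al., 2021; Fatkhullin et al., 2023). Naskar et al. (2026) expose limitations of these assumptions and replace them with one-sided compatibility and a conditioning requirement. For kernel policies, Paternain et al. (2020) obtain stationarity. For mean-field networks, Agazzi and Lu (2021) show that limits are optimal when they exist.

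The closest antecedent of Theorem 1 is the finite-horizon result of Bhandari and Russo (2024). They use backward induction to exclude suboptimal stationary points for suitable time-indexed classes containing an optimal policy. In our setting the optimal policy need not belong to the class, the iterates may be unbounded, and a stationary point need not exist. We therefore prove a global inequality, a weighted form of quasar-convexity (Hardt et al., 2018). Theorem 2 combines a monotonicity argument in the style of Minty (1962) with the approximation argument of Leshno et al. (1993).

## 2 PROBLEM SETTING

Consider a Markov decision process with Borel state and action spaces $\mathcal X\subseteq\mathbb R^m$ and $\mathcal U\subseteq\mathbb R^n$, horizon $H$, transition kernels $P_h$, and rewards $r_h\ge0$ with $\sum_h\sup r_h\le1$. The kernels and rewards are unknown and need only be measurable. Deterministic dynamics and a fixed initial state are allowed. The return of a policy is $J(\pi)=\mathbb E^\pi\sum_{h=1}^H r_h(x_h,u_h)$.

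The safe sets $C(x)\subseteq\mathcal U$ have a Borel graph, and the learner can test membership in them. The truncation of a policy $\pi$ is
$$\pi^C(A\mid x)=\frac{\pi(A\cap C(x)\mid x)}{\pi(C(x)\mid x)}.$$

**Assumption 1.** The learner can sample from a reference policy $\pi_0$ with $\pi_0(C(x)\mid x)>0$ for all $x$.

Write $\nu=\pi_0^C$. Let $J^*$ be the supremum of $J$ over Markov policies that have a density with respect to $\nu$. All such policies are safe, and §4.1 relates $J^*$ to deterministic optimal control. A discounted problem with reward $r\in[0,1]$ is covered, up to error $\gamma^H$, by setting $r_h=(1-\gamma)\gamma^{h-1}r$ and following $\nu$ after step $H$.

Let $\phi_h(x,u)$ be measurable features in a separable Hilbert space, with $\|\phi_h\|\le1$ on safe pairs. For $\theta=(\theta_1,\dots,\theta_H)$, put $f_h=\langle\theta_h,\phi_h\rangle$.

Fix a temperature $\tau\in(0,1]$ and a level $B\ge2$. Let $s$ be a *soft clip*: an odd $C^2$ function that is the identity on $[-B,B]$, concave on $[0,\infty)$, and constant on $[2B,\infty)$. Then $0\le s'\le1$ and $|s|\le2B$. The amount clipped off, $\varrho(t)=|t-s(t)|$, is convex, $C^2$, and 1-Lipschitz.

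With $z_h=s(f_h)$, the nominal policy is $\pi_{\theta,h}\propto e^{z_h/\tau}\pi_0$, and its truncation is $\pi^C_{\theta,h}\propto e^{z_h/\tau}\nu$. Write $\mathbb E^\theta$ for expectation under $\pi^C_\theta$, and set
$$\ell_h=\log\frac{d\pi^C_{\theta,h}}{d\nu},\qquad p_h(x)=\mathbb E_{u\sim\nu(\cdot\mid x)}\,\varrho(f_h(x,u)).$$
We maximize
$$L(\theta)=\mathbb E^\theta\sum_{h=1}^H\big[r_h(x_h,u_h)-\tau\ell_h(x_h,u_h)-\beta p_h(x_h)\big],\tag{1}$$
where $\kappa=e^{5B/\tau}$ and $\beta=3B\kappa/\tau$. This is the usual relative-entropy regularized return, with a penalty on clipped logits. The parameter $\theta$ is unconstrained.

## 3 THEORETICAL RESULTS

We first identify the target of (1) in §3.1. We then construct unbiased gradients and the algorithm in §3.2–3.3, and prove global convergence in §3.4. Other safety layers are treated in §3.5. Proofs are in the supplementary material.

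### 3.1 Regularized Return Approximates the Safe Optimum

Define the soft optimal values and policy by $V_{H+1}=0$ and
$$Q_h=r_h+P_hV_{h+1},\qquad V_h(x)=\tau\log\mathbb E_{u\sim\nu}e^{Q_h(x,u)/\tau},\qquad \pi^\tau_h=e^{(Q_h-V_h)/\tau}\nu .$$
Both $Q_h$ and $V_h$ take values in $[0,1]$. Let $J^*_\tau=\mathbb EV_1(x_1)$ and $\Delta(\theta)=J^*_\tau-L(\theta)$. The identity below is a form of the standard soft suboptimality formula (see Mei et al., 2020).

**Proposition 1.** *We have $J^*_\tau\le J(\pi^\tau)\le J^*$, and $J^*_\tau\to J^*$ as $\tau\downarrow0$. Moreover, $\Delta=\sum_h\Delta_h$, where*
$$\Delta_h=\mathbb E^\theta c_h(x_h),\qquad c_h(x)=\tau\,\mathrm{KL}\big(\pi^C_{\theta,h}(\cdot\mid x)\,\big\|\,\pi^\tau_h(\cdot\mid x)\big)+\beta p_h(x)\ge0.\tag{2}$$

Thus $\Delta/\tau$ bounds the relative entropy between the trajectory laws of $\pi^C_\theta$ and $\pi^\tau$. We also have $J(\pi^C_\theta)\ge L(\theta)=J^*_\tau-\Delta(\theta)$.

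### 3.2 Policy Gradients

The normalizing constant of a truncated policy is unknown. Suttle et al. (2024) handle it with a ratio of Monte Carlo averages, which is biased in general. We avoid it by drawing three auxiliary actions that are never executed. One of them implements path sampling (Gelman and Meng, 1998).

For $\lambda\in[0,1]$, let $\nu_h^\lambda\propto e^{\lambda z_h/\tau}\nu$. Given a trajectory of $\pi^C_\theta$, draw independently at each $x_h$
$$u'_h\sim\nu_h^1,\qquad \bar u_h\sim\nu_h^0,\qquad \tilde u_h\sim\nu_h^{\lambda_h}\ \text{ with }\lambda_h\sim\mathrm{Unif}[0,1].$$
Suppressing the state argument, define
$$Y_h=r_h(u_h)-z_h(u_h)+z_h(\tilde u_h)-\beta\varrho(f_h(\bar u_h)),$$
$$\hat g_h=\frac{\nabla z_h(u_h)-\nabla z_h(u'_h)}{\tau}\sum_{t\ge h}Y_t-\beta\varrho'(f_h(\bar u_h))\,\phi_h(\bar u_h),\tag{3}$$
where $\nabla z_h=s'(f_h)\phi_h$.

**Lemma 1.** *The vector $\hat g=(\hat g_1,\dots,\hat g_H)$ is unbiased for $\nabla L(\theta)$. There are constants $G,G'$, depending only on $H,B,\tau$, such that $\|\hat g\|\le G(1+\|\theta\|)$ and the second derivative of $\Delta$ at $\theta$ along any unit vector is at most $G'(1+\Delta(\theta))$.*

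### 3.3 Algorithm

> **Algorithm 1: SafeSample$(x,h,\lambda)$**
> 1. Draw $u\sim\pi_0(\cdot\mid x)$.
> 2. If $u\in C(x)$, return $u$ with probability $\exp(\lambda(z_h(x,u)-2B)/\tau)$.
> 3. If nothing was returned, go to step 1.

> **Algorithm 2: Truncated policy gradient**
>
> Set $\theta^0=0$. For $k=0,1,\dots$:
> 1. Run one episode of $\pi^C_{\theta^k}$, using Algorithm 1 with $\lambda=1$.
> 2. Draw the auxiliary actions with Algorithm 1 and compute $\hat g^k$ from (3).
> 3. Set $\theta^{k+1}=\theta^k+\alpha_k\hat g^k$.

Algorithm 1 terminates almost surely and samples $\nu_h^\lambda$ exactly. Every executed action has passed the membership test, so the constraints hold throughout training. Each $\theta_h^k$ is a combination of at most $3k$ feature vectors, so infinite-dimensional features can be handled through their kernel.

### 3.4 Convergence

Let $\Theta_B$ be the set of parameters $\theta^\circ$ whose functions $f^\circ_h=\langle\theta^\circ_h,\phi_h\rangle$ satisfy $|f_h^\circ|\le B$ on safe pairs. Define the approximation error
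$$\mathcal E(\theta^\circ)=\sum_h\mathbb E^\nu\Big[\operatorname{Var}_{u\sim\nu(\cdot\mid x_h)}\big(Q_h(x_h,u)-f^\circ_h(x_h,u)\big)\Big],\qquad \mathcal E^*=\inf_{\Theta_B}\mathcal E .$$
This error involves only the optimal action value, only on safe actions, and only up to a function of the state.

The objective is not concave in general. However, after the time steps are reweighted, its gradient points toward every good approximation of $Q$.

**Lemma 2.** *Let $w_h=\kappa(1+6B\kappa/\tau)^{h-1}$ and $A=w_H\kappa^H/\tau$. For every $\theta$ and every $\theta^\circ\in\Theta_B$,*
$$\sum_{h=1}^Hw_h\big\langle\nabla_{\theta_h}L(\theta),\,\theta_h^\circ-\theta_h\big\rangle\ \ge\ \Delta(\theta)-A\,\mathcal E(\theta^\circ).$$

The weights appear only in the analysis. We use deterministic positive stepsizes such that, with $t_k=\sum_{j<k}\alpha_j$,
$$t_k\to\infty,\qquad\sum_k\alpha_k^2(1+t_k)<\infty.\tag{4}$$
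For example, $\alpha_k\propto(k+1)^{-a}$ works for $2/3<a\le1$.

**Theorem 1.** *Let Assumption 1 hold. There is a constant $\Gamma=\exp(O(HB/\tau))$, depending only on $H,B,\tau$, for which Algorithm 2 has the following properties.*

*(i) Under (4), $\Delta(\theta^k)$ converges almost surely to a limit whose expectation is at most $\Gamma\mathcal E^*$. If $\mathcal E^*=0$, then almost surely the trajectory law of $\pi^C_{\theta^k}$ converges in total variation to that of $\pi^\tau$, and $J(\pi^C_{\theta^k})\to J(\pi^\tau)$.*

*(ii) For each $K$, with a constant stepsize depending only on $K,H,B,\tau$,*
$$\frac1K\sum_{k<K}\mathbb E\Delta(\theta^k)\le\Gamma\inf_{\theta^\circ\in\Theta_B}\Big[\frac{1+\|\theta^\circ\|^2}{\sqrt K}+\mathcal E(\theta^\circ)\Big].$$

**Corollary 1 (every nonlinear system).** *Let $B=2$, and let each $\phi_h$ be the feature map of a Gaussian kernel on $\mathbb R^{m+n}$. For every problem satisfying Assumption 1, every $\tau\in(0,1]$, and all stepsizes satisfying (4), Algorithm 2 executes only safe actions and*
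$$J(\pi^C_{\theta^k})\to J(\pi^\tau)\quad\text{almost surely}.$$
*The limit tends to $J^*$ as $\tau\downarrow0$.*

**Remark 1.** The constant $\Gamma$ is large, and we make no claim of efficiency in $H$ or $1/\tau$. The proof also uses a separate parameter for each time step. It does not cover the stationary parameterization of Suttle et al. (2024).

### 3.5 No Other Safety Layer Preserves Convergence

Fix a probability measure $\mu$ with full support on $\mathcal U$. Fix a relatively closed set $C\subsetneq\mathcal U$, containing at least two points, such that $\mu$ restricted to $C$ has support $C$. For example, $\mathcal U$ may be a box with the uniform measure and $C$ the closure of an open subset. Finite action sets also qualify.

For bounded continuous $b$, let $\mu_b\propto e^b\mu$, and let $\mathcal N$ be the family of these nominal distributions.

**Definition 1.** A *safety layer* is a map $\Lambda$ from $\mathcal N$ to probability measures on $C$ with two properties.

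- **Minimal intervention.** If $\pi_j(C)\to1$, then $\mathrm{TV}(\Lambda\pi_j,\pi_j)\to0$.
- **Smoothness.** For all bounded continuous $b,q$, the function $g_{b,q}(t)=\int q\,d\Lambda\mu_{b+tq}$ is $C^2$.

Truncation is a safety layer. In general, a layer may inspect the entire nominal distribution and use unlimited computation, but it does not see the rewards.

A *$k$-proposal filter* draws $k$ independent nominal actions. It returns the first if that action is safe, and otherwise returns a possibly randomized safe function of the $k$ draws. Projection, clipping, and backup controllers have $k=1$.

**Proposition 2.** *Every $k$-proposal filter is a safety layer different from truncation.*

We test layers on problems for which the features are ideal. A *linear problem* has finitely many states. Each state is either constrained, with safe set $C$, or free, with safe set $\mathcal U$. The reference distributions lie in $\mathcal N$. The features are finite-dimensional, continuous in $u$, and of norm at most one. For all $u\in\mathcal U$,
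$$r_h(x,u)=r^0_h(x)+\langle v_h,\phi_h(x,u)\rangle,\qquad P_h(y\mid x,u)=P^0_h(y\mid x)+\langle m_h(y),\phi_h(x,u)\rangle .$$

In such a problem, the action value of every policy is linear in the features up to a function of the state. The soft optimal value $Q_h$ has coefficient $v_h+\sum_yV_{h+1}(y)m_h(y)$, so $\mathcal E^*=0$ whenever $B\ge\max_h(\|v_h\|+\sum_y\|m_h(y)\|)$. Theorem 1 therefore solves every linear problem, both with its constraints removed and with its constraints enforced by truncation.

Write $\vartheta=\theta/\tau$. On the unit ball in $\vartheta$, the clip and its penalty are inactive, and the nominal policy is proportional to $e^{\langle\vartheta_h,\phi_h\rangle}\pi_0$. Let $J_\Lambda(\vartheta)$ be the return of this log-linear policy when $\Lambda$ is applied at constrained states.

**Lemma 3.** *If $g_{b,q}'(0)\ge0$ for all bounded continuous $b,q$, then $\Lambda$ is truncation.*

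Behind any other layer, therefore, shifting the nominal policy toward better actions sometimes makes the executed action worse. The next theorem shows that a single such reversal is enough.

**Theorem 2.** *Let $\Lambda$ be a safety layer other than truncation, and let $\varepsilon\in(0,1)$.*

*(a) Arbitrary landscapes. For every $d$, every $F\in C^2(\mathbb R^d)$, and every closed ball, there are a one-step linear problem with $d$ features and constants $a_0\in\mathbb R$, $a_1>0$ such that $a_0+a_1J_\Lambda$ is within $\varepsilon$ of $F$ in the $C^2$ norm on that ball.*

*(b) Traps. There is a linear problem with $J^*\ge1-\varepsilon$ such that*
$$J_\Lambda(0)\le\varepsilon,\qquad\nabla J_\Lambda(0)=0,\qquad\nabla^2J_\Lambda(0)\prec0.$$

*(c) Failure of gradient ascent. On the problem in (b), fix any $C^2$ regularizer $\Omega$. Run stochastic gradient ascent from $0$ on an objective equal to $J_\Lambda-\tau\Omega$ on the unit ball, using unbiased gradients with bounded second moments there. If $\tau\ge0$ and then $\sum_k\alpha_k^2$ are small enough, then with probability at least $1-\varepsilon$ every iterate has return at most $\varepsilon$.*

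For truncation, (1) has the form in (c), with $\Omega$ the expected relative entropy to $\nu$. Condition (4) is unchanged when the stepsizes are scaled down. Theorems 1 and 2 therefore give the following dichotomy.

**Corollary 2.** *Truncation is the only safety layer through which gradient ascent of this form, on every linear problem and for all stepsizes satisfying (4), almost surely has a limiting return that tends to $J^*$ as $\tau\downarrow0$.*

**Remark 2.** A one-proposal filter can be absorbed into the dynamics, so Corollary 1 also gives it global convergence when the features are universal. This agrees with Oh et al. (2025). The distinction lies in what the features must represent. Under truncation, the optimal action value suffices. Under any other layer, even all action values do not.

## 4 CASE STUDIES

We illustrate the two sides of the dichotomy with analytical examples.

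### 4.1 Case study 1: Obstacle Avoidance

Let $x_1$ be fixed and $x_{h+1}=\mathcal T(x_h,u_h)$, with $\mathcal T$ and the rewards continuous. Let $C(x)=\{u\in\mathcal U:\mathsf c(x,u)\ge0\}$ for a continuous vector function $\mathsf c$, and let $\pi_0$ have a positive Lebesgue density on $\mathcal U$. The CBF conditions for the quadcopter and pendulum of Suttle et al. (2024) have this form.

Call a control sequence *strictly feasible* if its inputs lie in the interior of $\mathcal U$ and $\mathsf c>0$ along its trajectory.

**Proposition 3.** *Under Assumption 1, $J^*$ is at least the return of every strictly feasible sequence. If these sequences are dense among feasible ones, then $J^*$ is the global optimal value of the constrained control problem.*

Obstacles may create many locally optimal routes. By Corollary 1, Algorithm 2 nevertheless approaches the value of the best one, up to an error that vanishes with $\tau$.

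### 4.2 Case study 2: Projected Gaussian Policies

Consider one step with state $x=(\psi,y)$ drawn uniformly from a given list in $\{\pm1\}^d\times\{\pm1\}$. The action is $u\in\mathbb R^2$, and
$$\mathrm{cost}(u)=(u_1-u_2)^2+u_2^2,\qquad C(x)=\{u:\ |u_1|\le1,\ 2\le yu_2\le3\}.$$
The optimal safe cost is $5$, attained at $(y,2y)$.

Take $\pi_0=N(0,I)$, reward $(1-\mathrm{cost}/25)_+$, and features $(u_1^2,u_1u_2,u_2^2)/10$. Then $\mathcal E^*=0$, so Algorithm 2 converges to a truncated centered Gaussian whose cost tends to $5$ as $\tau\downarrow0$. The bound in Theorem 1(ii) does not depend on $d$ or on the list.

**Proposition 4.** *Consider the policies that draw from $N(K\psi+k_0,\Sigma)$, with arbitrary $K,k_0,\Sigma$, and project onto $C(x)$ in the Euclidean norm. For each fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish lists on which some such policy has expected cost at most $5+\varepsilon$ from lists on which all have expected cost at least $8-\varepsilon$.*

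## 5 CONCLUSION

Sampling from truncated policies yields global convergence under hard constraints, and with kernel features it does so for arbitrary finite-horizon nonlinear systems. Among minimally invasive smooth safety layers, truncation alone preserves this guarantee on all problems with linear action values. Open problems include stationary parameterizations, conditions that make the constants polynomial, and safe sets that must be learned.

# Supplementary Material

## A Proofs

**Proof of Proposition 1.** For a Markov policy $\pi$ with bounded density with respect to $\nu$, the definitions give
$$r_h-\tau\log\frac{d\pi_h}{d\nu}=V_h-P_hV_{h+1}-\tau\log\frac{d\pi_h}{d\pi^\tau_h}.$$
Taking expectations and telescoping,
$$J(\pi)-\tau\,\mathbb E^\pi\sum_h\mathrm{KL}(\pi_h\|\nu)=J^*_\tau-\tau\,\mathbb E^\pi\sum_h\mathrm{KL}(\pi_h\|\pi^\tau_h).\tag{5}$$
The choice $\pi=\pi^C_\theta$ proves (2). The choice $\pi=\pi^\tau$ gives $J^*_\tau\le J(\pi^\tau)$, and $J(\pi^\tau)\le J^*$ by definition.

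Now let $\pi$ have arbitrary densities $\rho_h$. Define $\pi^M$ by the densities
$$\min(\rho_h,M)+1-\mathbb E_\nu\min(\rho_h,M),$$
which are at most $M+1$. As $M\to\infty$, these policies converge to $\pi$ in total variation at each state. Hence $J(\pi^M)\to J(\pi)$ by dominated convergence. By (5), $J^*_\tau\ge J(\pi^M)-\tau H\log(M+1)$. Let $\tau\downarrow0$, then $M\to\infty$, and take the supremum over $\pi$. ∎

**Proof of Lemma 1.** Let $S=\sum_h\ell_h$ and $Y=\sum_h(r_h-\tau\ell_h-\beta p_h)$, so that $L=\mathbb E^\nu[e^SY]$. Here
$$\ell_h=z_h/\tau-\log\mathbb E_\nu e^{z_h/\tau}.$$
The functions $s,s',s'',\varrho',\varrho''$ are bounded. Hence $S$, and the first two derivatives of $S$ and $Y$ along any unit vector, are bounded uniformly in $\theta$. Also $0\le p_h\le\|\theta\|$. We may therefore differentiate under the expectation.

The score $\nabla\ell_h=(\nabla z_h-\mathbb E_{\nu_h^1}\nabla z_h)/\tau$ has mean zero given the history up to $x_h$. It follows that
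$$\nabla_{\theta_h}L=\mathbb E^\theta\Big[\nabla\ell_h\sum_{t\ge h}(r_t-\tau\ell_t-\beta p_t)-\beta\nabla p_h\Big].$$
Differentiating $\log\mathbb E_\nu e^{\lambda z_t/\tau}$ in $\lambda$ and integrating gives
$$\tau\log\mathbb E_\nu e^{z_t/\tau}=\int_0^1\mathbb E_{\nu_t^\lambda}z_t\,d\lambda.$$

Condition on the trajectory. Then $Y_t$ has mean $r_t-\tau\ell_t-\beta p_t$. The first factor in (3) has mean $\nabla\ell_h$ and is independent of all the $Y_t$. The last term in (3) has mean $-\beta\nabla p_h$. This proves unbiasedness.

The first factor in (3) has norm at most $2/\tau$, and $|Y_t|\le1+4B+\beta\|\theta\|$. This gives the norm bound, with $G$ polynomial in $H,B,\beta,1/\tau$.

Finally, along a unit vector,
$$L''=\mathbb E^\theta\big[(S'^2+S'')Y+2S'Y'+Y''\big].$$
Its absolute value is at most a constant times $1+\beta\,\mathbb E^\theta\sum_hp_h$, which is at most $1+\Delta$ by (2). ∎

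**Proof of Lemma 2.** Fix $h$, and let $\partial$ denote differentiation in $\theta_h$ along $\theta_h-\theta_h^\circ$. Fix a state, drop the index $h$, and write $\pi=\pi^C_{\theta,h}(\cdot\mid x)$. On safe actions, define
$$\zeta=\partial z=s'(f)(f-f^\circ),\qquad\xi=\zeta-(z-f^\circ),\qquad\delta=z-Q,\qquad a=Q-f^\circ .$$
Thus $\zeta=\delta+a+\xi$.

*Step 1: the effect of clipping.* We claim that
$$|\zeta|\le3B,\qquad|\xi|\le3B,\qquad\varrho'(f)(f-f^\circ)=\varrho(f)+|\xi|.\tag{6}$$
If $|f|\le B$, then $\xi=\varrho(f)=\varrho'(f)=0$ and $|\zeta|\le2B$.

If $f>B$, then $\varrho(f)=f-s(f)$, so $\xi=\varrho(f)-\varrho'(f)(f-f^\circ)$. This is nonpositive because $\varrho$ is convex and $\varrho(f^\circ)=0$, which proves the identity in (6). Since $\zeta\ge0$ and $\zeta+|\xi|=z-f^\circ\le3B$, both bounds follow. The case $f<-B$ is symmetric.

*Step 2: the current time step.* The function $\log(d\pi/d\pi^\tau)$ equals $\delta/\tau$ plus a constant, and $\partial\ell=(\zeta-\mathbb E_\pi\zeta)/\tau$. Therefore
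$$\partial\big[\tau\,\mathrm{KL}(\pi\|\pi^\tau)\big]=\frac{\operatorname{Cov}_\pi(\delta,\delta+a+\xi)}\tau\ge\frac{\tfrac12\operatorname{Var}_\pi\delta-\operatorname{Var}_\pi a-\mathbb E_\pi\xi^2}{\tau}.\tag{7}$$

Put $Z=-(\delta-\mathbb E_\pi\delta)/\tau$. Then $|Z|\le(4B+1)/\tau\le5B/\tau$, so $e^Z\le1+Z+\kappa Z^2/2$. Consequently
$$\mathrm{KL}(\pi\|\pi^\tau)=\log\mathbb E_\pi e^Z\le\frac{\kappa\operatorname{Var}_\pi\delta}{2\tau^2}.$$

Since $d\pi/d\nu\le\kappa$, we have $\operatorname{Var}_\pi a\le\kappa\operatorname{Var}_\nu a$. By (6) and the choice of $\beta$, we also have $\mathbb E_\pi\xi^2/\tau\le\beta\,\mathbb E_\nu|\xi|$. The identity in (6) gives
$$\partial[\beta p]=\beta p+\beta\,\mathbb E_\nu|\xi|.$$
Adding this to (7) cancels the clipping error and leaves
$$\partial c_h\ge\frac{c_h}\kappa-\frac\kappa\tau\operatorname{Var}_\nu a .$$

The law of $x_h$ does not depend on $\theta_h$, and it is at most $\kappa^{h-1}$ times the law of $x_h$ under $\nu$. Writing $\mathcal E_h$ for the $h$th summand of $\mathcal E(\theta^\circ)$, we obtain
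$$\partial\Delta_h\ge\frac{\Delta_h}\kappa-\frac{\kappa^H}\tau\mathcal E_h.$$

*Step 3: the other time steps.* For $t<h$, $\partial\Delta_t=0$. For $t>h$, the function $c_t$ is nonnegative and does not depend on $\theta_h$. By (6),
$$\partial\Delta_t=\mathbb E^\theta\big[(\partial\ell_h)\,c_t(x_t)\big]\ge-\frac{6B}\tau\Delta_t.$$
Combining this with Step 2,
$$\langle\nabla_{\theta_h}L,\theta_h^\circ-\theta_h\rangle=\partial\Delta\ge\frac{\Delta_h}\kappa-\frac{6B}\tau\sum_{t>h}\Delta_t-\frac{\kappa^H}\tau\mathcal E_h.$$

Multiply by $w_h$ and sum over $h$. The coefficient of $\Delta_t$ is $w_t/\kappa-(6B/\tau)\sum_{h<t}w_h$, which equals $1$ by the geometric sum formula. The error terms sum to at most $A\mathcal E(\theta^\circ)$. ∎

**Proof of Theorem 1.** Fix $\theta^\circ\in\Theta_B$, abbreviate $\mathcal E=\mathcal E(\theta^\circ)$, and set
$$U_k=1+\|\theta^\circ\|^2+\sum_hw_h\|\theta_h^k-\theta_h^\circ\|^2,\qquad M=3w_HG^2.$$
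Since $w_h\ge1$, we have $(1+\|\theta^k\|)^2\le3U_k$. Expanding the update and applying Lemmas 1 and 2 gives
$$\mathbb EU_{k+1}\le(1+M\alpha_k^2)\,\mathbb EU_k-2\alpha_k\mathbb E\Delta(\theta^k)+2\alpha_kA\mathcal E.\tag{8}$$
Because $\Delta\ge0$, induction yields
$$\mathbb EU_K+2\sum_{k<K}\alpha_k\mathbb E\Delta(\theta^k)\le\exp\Big(M\sum_{k<K}\alpha_k^2\Big)\,(U_0+2A\mathcal E\,t_K).\tag{9}$$

For (ii), take $\alpha_k=(MK)^{-1/2}$ and divide (9) by $2t_K$. Using $U_0\le2w_H(1+\|\theta^\circ\|^2)$, we obtain the claim with $\Gamma=e\max(w_H\sqrt M,A)$. This constant is $\exp(O(HB/\tau))$.

For (i), condition (4) and inequality (9) give $\mathbb EU_k=O(1+t_k)$. Hence $\sum_k\alpha_k^2\mathbb EU_k<\infty$. Summing (8), we find
$$\limsup_{K\to\infty}\frac1{t_K}\sum_{k<K}\alpha_k\mathbb E\Delta(\theta^k)\le A\mathcal E.\tag{10}$$

To pass to the last iterate, let $\Psi=\log(1+\Delta)\ge0$. By Lemma 1, its second derivative along any unit vector is at most $G'$. Also $\langle\nabla\Psi,\nabla L\rangle\le0$. With $\mathcal F_k$ the history before episode $k$,
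$$\mathbb E[\Psi(\theta^{k+1})\mid\mathcal F_k]\le\Psi(\theta^k)+\tfrac32G'G^2\alpha_k^2U_k.$$
The last terms are summable almost surely. By Robbins and Siegmund (1971), a nonnegative adapted sequence satisfying such an inequality converges almost surely to a finite limit.

Thus $\Delta(\theta^k)$ has a limit $\Delta_\infty$, and its $\alpha$-weighted averages have the same limit. Fatou's lemma and (10) give $\mathbb E\Delta_\infty\le A\mathcal E(\theta^\circ)$. The algorithm does not depend on $\theta^\circ$, so we may take the infimum over $\Theta_B$.

If $\mathcal E^*=0$, then $\Delta_\infty=0$ almost surely. Equation (2), the chain rule for relative entropy, and Pinsker's inequality give convergence of the trajectory laws in total variation. The returns converge because the total reward is bounded. ∎

**Proof of Corollary 1.** The law of $(x_h,u_h)$ under $\nu$ is a Borel probability measure on $\mathbb R^{m+n}$. In $L^2$ of this measure, $Q_h$ is a limit of compactly supported continuous functions with values in $[0,1]$.

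The Gaussian reproducing kernel Hilbert space is uniformly dense in the continuous functions vanishing at infinity (Sriperumbudur et al., 2011). Hence $Q_h$ is also an $L^2$ limit of functions $\langle\theta_h^\circ,\phi_h\rangle$ bounded by $2$. So $\mathcal E^*=0$, and Theorem 1 and Proposition 1 apply. ∎

For the next two proofs, fix $u_0\in\mathcal U\setminus C$ and let
$$\chi(u)=\min\Big(1,\ \frac{2\operatorname{dist}(u,C)}{\operatorname{dist}(u_0,C)}\Big).$$
This function is continuous, vanishes exactly on $C$, and equals $1$ near $u_0$.

**Proof of Proposition 2.** The output differs from the first proposal with probability at most $1-\pi(C)$, which gives minimal intervention. The function $g_{b,q}(t)$ is the expectation of a fixed bounded function under $\mu_{b+tq}^{\otimes k}$, so it is smooth.

Choose a bounded continuous $b$ that is nonconstant on $C$. As $j\to\infty$, both $\mu_{j\chi}$ and $\mu_{j\chi+(1-\chi)b}$ converge in total variation to $\mu(\cdot\mid\chi=1)$. A $k$-proposal filter is $k$-Lipschitz in total variation, so the distance between its two outputs tends to zero. The two truncations, however, are the distinct measures $\mu^C$ and $\mu_b^C$ for every $j$. ∎

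**Proof of Lemma 3.** Since $g_{b,q}(t+\cdot)=g_{b+tq,q}$, the hypothesis makes every $g_{b,q}$ nondecreasing. Comparing its values at $1$ and $0$ gives
$$\int q\,d\Lambda\mu_{b+q}\ge\int q\,d\Lambda\mu_b .$$
Apply this with $q=t\psi-j\chi$, where $\psi$ is bounded and continuous. Both measures are supported on $C$, where $\chi=0$. Hence
$$t\Big(\int\psi\,d\Lambda\mu_{b-j\chi+t\psi}-\int\psi\,d\Lambda\mu_b\Big)\ge0\qquad\text{for all }t\in\mathbb R.$$

The expression in parentheses is continuous in $t$ by smoothness, so it vanishes at $t=0$. Since $\psi$ is arbitrary, $\Lambda\mu_{b-j\chi}=\Lambda\mu_b$ for every $j$.

As $j\to\infty$, $\mu_{b-j\chi}$ converges to $\mu_b^C$ in total variation. Minimal intervention then gives $\Lambda\mu_b=\mu_b^C$. ∎

**Proof of Theorem 2.** By Lemma 3, there are $b,q$ such that $g=g_{b,q}$ satisfies $g'(0)<0$. Rescale so that $|q|\le1$. The function $q$ is nonconstant, since otherwise $g$ would be constant.

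Let $\sigma(t)=\int q\,d\mu_{tq}$. Its derivatives are cumulants of a bounded random variable, so each is bounded on $\mathbb R$. Its first derivative is a positive variance.

For every $j\ge2$, the derivative $\sigma^{(j)}$ takes both signs. Otherwise $\sigma^{(j-2)}$ would be bounded and convex or concave on $\mathbb R$, hence constant. Then $\sigma$ would be a bounded polynomial, contradicting $\sigma'>0$.

*(a)* Fix $v\in\mathbb R^d$ with $\|v\|=1/4$, and use the reward $r=\frac12+\langle v,\phi\rangle$. Let $a$ be a unit vector with $\langle v,a\rangle>0$, let $\eta\in(0,1]$, and let $t\in\mathbb R$. Consider two kinds of state, each with feature $\phi(u)=\eta q(u)a$.

- A constrained state with reference $\mu_b$ has expected reward $\frac12+\eta\langle v,a\rangle\,g(\eta\langle a,\vartheta\rangle)$.
- A free state with reference $\mu_{tq}$ has expected reward $\frac12+\eta\langle v,a\rangle\,\sigma(t+\eta\langle a,\vartheta\rangle)$.

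The factors $\eta\langle v,a\rangle$ are positive. By choosing the initial distribution, we can therefore realize any finite positive combination of the functions $g(\eta\langle a,\vartheta\rangle)$ and $\sigma(t+\eta\langle a,\vartheta\rangle)$, plus any constant, as $a_0+a_1J_\Lambda$ with $a_1>0$.

Let $\mathcal K$ be the $C^2$ closure of these combinations on the given ball. It is a convex cone containing the constants. We must show that $F\in\mathcal K$.

Fix $a$ and put $y=\langle a,\vartheta\rangle$. We prove by induction that $\pm y^j\in\mathcal K$. As $\eta\downarrow0$,
$$\frac{g(\eta y)-g(0)}\eta\to g'(0)\,y,\qquad\frac{\sigma(\eta y)-\sigma(0)}\eta\to\sigma'(0)\,y$$
in $C^2$. The two slopes have opposite signs, which settles $j=1$. For $j\ge2$, the induction hypothesis places
$$\eta^{-j}\Big(\sigma(t+\eta y)-\sum_{i<j}\frac{\sigma^{(i)}(t)\,\eta^iy^i}{i!}\Big)$$
in $\mathcal K$. This converges in $C^2$ to $\sigma^{(j)}(t)y^j/j!$, and $t$ can be chosen to give either sign.

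As $a$ ranges over an open hemisphere, the powers $\langle a,\vartheta\rangle^j$ span the homogeneous polynomials of degree $j$. Indeed, a linear functional annihilating these powers defines a polynomial in $a$ that vanishes on an open cone. All its coefficients vanish, so the functional vanishes on every monomial of degree $j$. Thus $\mathcal K$ contains all polynomials, which approximate $F$ in $C^2$ on the ball.

*(b)* Apply (a) with $d=1$ and $F(\vartheta)=-\vartheta^2$ on $[-1,1]$, with a small error. We obtain a one-step problem whose return $p(\vartheta)$ has a critical point with negative second derivative. This property survives adding one of the free states above with sufficiently small probability, so we may assume that such a state is present. Replace the reference policy by the nominal policy at the critical point, which still lies in $\mathcal N$. Then
$$p(0)\in[\tfrac14,\tfrac34],\qquad p'(0)=0,\qquad p''(0)<0 .$$

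At each state, the expected reward of the executed action is at most the supremum of the reward over safe actions. The inequality is strict at the free state. By continuity of the reward and the support assumptions, safe policies with densities approach these suprema. Some such policy therefore has return $p_1>p(0)$.

Now play $N$ rounds. The state in round $h$ is $(y,c)$, where $y$ is a fresh state of the one-step problem and $c\in\{0,\dots,h-1\}$ is a counter. The counter increases by one with probability $r(y,u)$. The features are $\phi(y,u)e_c\in\mathbb R^h$, where $e_c$ is a standard basis vector. The only reward is $R(c)$, paid at step $N+1$, which has no parameters. The transition probabilities are affine in the features, so this is a linear problem.

Let $\bar p=(p(0)+p_1)/2$. Choose $R$ strictly increasing with values in $[0,1]$, at most $\varepsilon/4$ for $c\le N\bar p$, and at least $1-\varepsilon/4$ for $c>N\bar p$. For large $N$, the law of large numbers gives $J_\Lambda(0)\le\varepsilon/2$ and $J^*\ge1-\varepsilon$.

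The return is a polynomial $\Phi$ in the success probabilities $p_{h,c}=p(\vartheta_{h,c})$. At $\vartheta=0$,
$$\frac{\partial\Phi}{\partial p_{h,c}}=\Pr(\text{counter in round $h$ is }c)\cdot\mathbb E\big[R(c+1+X)-R(c+X)\big]>0,$$
where $X\sim\mathrm{Bin}(N-h,p(0))$. Since $p'(0)=0$, the gradient of $J_\Lambda$ vanishes at $0$. Its Hessian there is diagonal, with negative entries $p''(0)\,\partial\Phi/\partial p_{h,c}$.

*(c)* Choose $\rho\in(0,1]$ such that $J_\Lambda$ is strongly concave and at most $\varepsilon$ on the ball $\|\vartheta\|\le\rho$. For small $\tau$, the function $F_\tau=J_\Lambda-\tau\Omega$ is strongly concave there, and its maximizer $\vartheta_\tau$ tends to $0$ as $\tau\to0$. Take $\tau$ small enough that $\|\vartheta_\tau\|\le\rho/2$. Concavity gives
$$\langle\nabla F_\tau(\vartheta),\vartheta-\vartheta_\tau\rangle\le0\qquad\text{on the ball}.$$

Let $T$ be the first exit time from the ball, and let $G_0^2$ bound the second moments of the gradient estimates. Expanding the squared distance up to time $T$,
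$$\mathbb E\|\vartheta^{k\wedge T}-\vartheta_\tau\|^2\le\|\vartheta_\tau\|^2+G_0^2\sum_j\alpha_j^2 .$$
On the event $T\le k$, this distance is at least $\rho/2$. Therefore
$$\Pr(T<\infty)\le\frac4{\rho^2}\Big(\|\vartheta_\tau\|^2+G_0^2\sum_j\alpha_j^2\Big),$$
which is at most $\varepsilon$ for small $\tau$ and small stepsizes. ∎

**Proof of Proposition 3.** Fix a strictly feasible sequence $(u_h^\dagger)$ and $\varepsilon>0$. By continuity, there is $\delta>0$ such that every sequence with $\|u_h-u_h^\dagger\|\le\delta$ for all $h$ is feasible and has return within $\varepsilon$ of that of $(u_h^\dagger)$.

At step $h$, sample uniformly from the $\delta$-ball around $u_h^\dagger$ when this ball lies in $C(x)$, and otherwise use $\nu$. This policy has a density with respect to $\nu$, and from $x_1$ it always uses the first option. Letting $\varepsilon\downarrow0$ proves the first claim.

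Conversely, every safe policy generates a random feasible sequence, so $J^*$ is at most the optimal value. Density and continuity give equality. ∎

**Proof of Proposition 4.** Guruswami and Raghavendra (2009) prove the following for every fixed small $\eta>0$. Given labeled points in $\{\pm1\}^d$, it is NP-hard to distinguish the case in which some halfspace classifies a $1-\eta$ fraction correctly from the case in which none classifies more than a $\frac12+\eta$ fraction correctly.

Projection onto $C(x)$ clips each coordinate separately. In the first case, perturb the threshold so that no point lies on the boundary of the halfspace. Let the first coordinate of the mean be a large multiple of the corresponding affine function, let the second be zero, and let $\Sigma\to0$. The cost tends to $5$ on correctly classified points and to $13$ on the others. The infimum of the expected cost is therefore at most $5+8\eta$.

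In the second case, every safe action satisfies
$$\mathrm{cost}(u)\ge(u_1-2y)^2+4\ge8-4yu_1.$$
Condition on the Gaussian noise. The nominal first coordinate is then an affine function $a(\psi)$, and
$$u_1=\tfrac12\int_{-1}^1\operatorname{sign}(a(\psi)-t)\,dt$$
is an average of halfspace classifiers. Each has correlation at most $2\eta$ with $y$, so the expected cost is at least $8-8\eta$. Taking $\eta<\varepsilon/8$ completes the proof. ∎
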